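# Matching Vectors and the Minimax Cost of Periodic Updates in Contextual Bandits with User and Time Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile health (mHealth) bandits such as DML-TS-NNR pool information through additive user and time effects, recruit one user per stage, and refit once per stage. We ask how far their $\tilde O(\sqrt K)$ regret over $K$ stages can be improved, and how rarely the policy can be refitted. We consider a binary action, $d$-dimensional features that are arbitrary but fixed in advance, and bounded effects. Treatment probabilities are clipped for both the learner and the comparator. For fixed $d$, the minimax regret of policies refitted every $L$ stages is $\sqrt K+L$ up to polylogarithmic factors. Thus about $\sqrt K$ refits suffice to learn $2Kd$ parameters. The dependence on $d$, however, cannot be polynomial. Once $d$ is large and $K/L\ge e^d$, every such policy has regret at least $L\,d^{\,c\log d/\log\log d}$ on some instance with no noise and a known baseline. The lower bound embeds a real matching-vector code in the recruitment schedule. The upper bound follows from a new potential inequality for delayed least squares.

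## 1 Introduction

An mHealth policy must adapt to differences between users and to changes in treatment effect over a user's time in the study. The paper *Debiased Machine Learning and Network Cohesion for Doubly-Robust Differential Reward Models in Contextual Bandits*, which we call the source paper, models both with additive effects. Its algorithm, DML-TS-NNR, reduces noise through a working model of the baseline reward and shares information through networks of users and times. Its authors report a stage-averaged regret of $\tilde O(\sqrt K)$ and name the cost of repeated matrix inversion as a limitation.

Two improvements suggest themselves. One could refit only every $L$ stages. One could also hope that an excellent baseline model and low noise would remove nearly all regret. In an ordinary linear bandit, waiting for data adds the batch length times a polynomial in the dimension. Here the number of parameters grows with the study, and those results give no nontrivial bound. A direct potential argument gives $\tilde O(\sqrt{dKL})$, in which waiting multiplies the regret.

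This paper makes three contributions in the binary-action model of Section 3. (1) We prove that the cost of waiting is superpolynomial in $d$ in the worst case, even with a perfect baseline model and no noise, and even for $L=1$. (2) We prove that, with clipping and fixed $d$, this cost is nevertheless additive. The minimax regret is $\tilde\Theta(\sqrt K+L)$ for every $1\le L\le K$. (3) We establish the deterministic inequality behind (2), which applies to any regression whose observations are the edges of a graph.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the algorithm and the results. Section 5 constructs the hard instance, and Section 6 discusses limitations. The remaining proofs are in the appendices.

## 2 Related Work

The closest works are the source paper and its successor RoME (Huch et al., 2024). Both build on the user and time effects of Tomkins et al. (2021) and the action centering of Greenewald et al. (2017). RoME obtains $\tilde O(d^{3/2}\sqrt K)$ regret against a clipped comparator. It updates after every observation and assumes a lower bound on the information matrix. Neither regret analysis treats less frequent updates, and neither paper proves a lower bound.

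**Batched linear bandits.** For one $d$-dimensional parameter, $T$ decisions and $M$ batches, Han et al. (2020) prove an upper bound of $\tilde O(\sqrt{dT}+dT/M)$. Their lower bound is of order $\sqrt{dT}+\min\{T\sqrt d/M,\,T/\sqrt M\}$. Chan et al. (2021) obtain a similar additive term. In our model the ambient dimension is $2Kd$ and there are at most $K$ batches, so this term exceeds the number of decisions. To our knowledge, neither an additive delay bound nor a superpolynomial lower bound was known for the model with both effects.

**Matching vectors.** Our set system uses the method of Frankl and Wilson (1981), developed by Barrington, Beigel and Rudich (1994) and Grolmusz (2000). Decoding it from two positions is the idea of Dvir and Gopi (2016), following Efremenko (2012). We use the reals in place of one of their two moduli and control Euclidean norms. Recovering an entry indexed by $i+t$ from data held at $i$ and $t$ is the Sum-Index problem (Pudlák, Rödl and Sgall, 1997; Babai et al., 2003), where digit embeddings were used by Ambainis (1996). Ball, Podolskii and Prior (2026) give much shorter two-server retrieval schemes. Their two queries do not differ by a fixed translation, which our embedding requires.

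**Limits of two-query codes.** Katz and Trevisan (2000) bound codes by sampling positions at random, and we borrow this idea. Dvir and Shpilka (2007) treat exact linear codes with scalar symbols. Briët, Dvir, Hu and Saraf (2014) treat approximate codes over the reals, also with scalar symbols. Proposition 1 handles vector symbols, sequential decoding and an aggregate squared error. Its use of tensor powers follows the polynomial method in incidence geometry.

**Online least squares.** The regression identities in Appendix B.3 are standard (Azoury and Warmuth, 2001; Abbasi-Yadkori et al., 2011).

## 3 Model and Problem Statement

User $i\ge1$ has decision times $t\ge1$, and decision $(i,t)$ occurs at stage $i+t-1\le K$. The learner chooses $A_{i,t}\in\{0,1\}$ and receives
$$
R_{i,t}=g_{i,t}+A_{i,t}\Delta_{i,t}+\omega_{i,t},\qquad \Delta_{i,t}=x_{i,t}^\top(\alpha_i+\beta_t),
$$
with $x_{i,t},\alpha_i,\beta_t\in\mathbb R^d$. The shared parameter of the source paper is absorbed into $\alpha_i$.

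**Assumption 1.** *Given the past and the current action, $\omega_{i,t}$ has mean zero and variance at most $\sigma^2$, where $\sigma$ is known.*

**Assumption 2.** *Features and baselines are arbitrary but fixed before the study. For a known $B>0$, every decision has $\|x_{i,t}\|\le1$, $\|\alpha_i+\beta_t\|\le B$ and $|g_{i,t}|\le B$.*

**Assumption 3.** *Every treatment probability $\pi_{i,t}$ lies in $[\pi_0,1-\pi_0]$, for a given $\pi_0\in[0,1/4]$.*

### 3.1 Periodic Updates and Regret

Fix $1\le L\le K$. *Block* $b$ consists of stages $(b-1)L+1,\dots,bL$. A policy is *$L$-periodic* if its decisions in a block use only rewards from earlier blocks. It may use all features, past actions and its own randomness. DML-TS-NNR is 1-periodic.

Let $\pi^\star_{i,t}=1-\pi_0$ if $\Delta_{i,t}>0$, and $\pi^\star_{i,t}=\pi_0$ otherwise. Define
$$
\mathbf{Regret}_K=\sum_{k=1}^K\frac1k\sum_{i+t-1=k}(\pi^\star_{i,t}-\pi_{i,t})\Delta_{i,t}.
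$$
For $\pi_0=0$ this has the same expectation as the regret in the source paper. For fixed $\pi_0>0$, regret against the unclipped optimum is linear in the worst case. We therefore clip the comparator, as do Greenewald et al. (2017) and Huch et al. (2024).

### 3.2 Doubly Robust Differential Reward

Write $e=(i,t)$. Let $f_e(a)$ be a working model, computed from earlier blocks, whose error for the mean reward is at most a known $\varepsilon_f$. The choice $f=0$ is always available, with $\varepsilon_f=2B$. For $\pi_0>0$, define the pseudo-reward
$$
Y_e=\frac{A_e-\pi_e}{\pi_e(1-\pi_e)}\bigl(R_e-f_e(A_e)\bigr)+f_e(1)-f_e(0).
$$
Averaging over $A_e$ shows that $Y_e$ has conditional mean $\Delta_e$ and conditional variance at most $v^2$, where
$$
v=\max\Bigl\{\frac BK,\ \sqrt{\frac{\sigma^2+\varepsilon_f^2}{\pi_0(1-\pi_0)}}\Bigr\}.
$$

## 4 Greedy Ridge Regression with Periodic Updates

### 4.1 Algorithm

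Stack the effects in $\Theta\in\mathbb R^{2Kd}$. Let $\phi_e$ contain $x_e$ in the positions of $\alpha_i$ and $\beta_t$, so that $\Delta_e=\phi_e^\top\Theta$. Let $b(e)$ be the block of $e$.

**Algorithm 1.** Set $\gamma=v^2/B^2$. For each block $b$:

1. Compute $V_b=\gamma I+\sum_{b(e)<b}\phi_e\phi_e^\top$ and $\hat\Theta_b=V_b^{-1}\sum_{b(e)<b}Y_e\phi_e$.
2. At each decision $e$ in the block, treat with probability $1-\pi_0$ if $\phi_e^\top\hat\Theta_b>0$, and with probability $\pi_0$ otherwise.

### 4.2 Regret Analysis

Below, $C$ denotes an absolute constant that may change from line to line.

**Theorem 1 (Lower bounds).** *Under Assumptions 1–3, consider any $L$-periodic policy. It may be told all features and that the baseline is zero.*

*(a) On some instance, $\mathbb E\,\mathbf{Regret}_K\ge\frac1{16}\max\{BL,\ \min(BK,\sigma\sqrt K)\}$.*

*(b) There is an absolute constant $s_0$ with the following property. Let $M=\lfloor K/L\rfloor$, let $d,M\ge16$, and suppose*
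$$
s:=\frac{\min\{\ln d,\ \ln\ln M\}}{\ln\ln d}\ge s_0 .
$$
*Then on some instance with no noise,*
$$
\mathbb E\,\mathbf{Regret}_K\ge B\,L\,d^{\,s/200}.
$$

Part (a) is a routine two-point argument, given in Appendix A. Part (b) is proved in Section 5. Its exponent is $\ln d/(200\ln\ln d)$ once $M\ge e^d$. The exponent exceeds any given constant already for some $M$ that is quasipolynomial in $d$. Since the instance has no noise and a known baseline, no improvement in the working model can remove this term.

To state the upper bound, define
$$
\Psi(n,d)=\min_{D\in\{1,2,\dots\}}\binom{d+D}{d}n^{1/D}.
$$
For $n\ge2$, the choices $D=\lceil\log_2n\rceil$ and $D=\lceil\sqrt{\ln n/\ln(d+1)}\rceil$ give
$$
\Psi(n,d)\le\min\Bigl\{2(2+\log_2n)^d,\ (d+1)\,e^{2\sqrt{\ln n\,\ln(d+1)}}\Bigr\}.\tag{1}
$$

**Theorem 2 (Upper bounds).** *Under Assumptions 1–3 with $\pi_0>0$, Algorithm 1 satisfies both*
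$$
\mathbb E\,\mathbf{Regret}_K\le C\sqrt d\ \Psi(2K,d)\,\ln^7(2Kd)\,\bigl(BL+v\sqrt K\bigr)\tag{2}
$$
*and*
$$
\mathbb E\,\mathbf{Regret}_K\le C\sqrt{d\ln(2K)}\,\bigl(B\sqrt{KL}+v\sqrt K\bigr).\tag{3}
$$

The proof is in Appendix B. Bound (3) is what the standard argument gives, and (2) is new. Together, the theorems show that a bound can be additive in $L$ or polynomial in $(d,\ln K)$, but not both.

**Corollary 1.** *Fix $\pi_0\in(0,1/4]$ and $B=\sigma=1$.*

*(i) For fixed $d$, the minimax expected regret of $L$-periodic policies is $\tilde\Theta(\sqrt K+L)$, uniformly over $1\le L\le K$.*

*(ii) For no constant $c$ is it at most $c\,(d\ln 2K)^c(\sqrt K+L)$ for all $d,K,L$.*

*Proof.* For (i), combine Theorem 1(a), (1) and (2) with $f=0$. For (ii), apply Theorem 1(b) with $K=L^2$ and $d=\lfloor\ln L\rfloor$, and let $L\to\infty$. ∎

**Remark 1 (Unclipped regret).** Run Algorithm 1 with $f=0$ and $\pi_0=\min\{1/4,K^{-1/3}\}$. Clipping costs at most $\pi_0BK$. For fixed $d,B,\sigma$, the regret as defined in the source paper is therefore $\tilde O(L+K^{2/3})$. By Theorem 1(a) with $\pi_0=0$, this is optimal up to logarithms when $L\ge K^{2/3}$.

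The main difficulty in (2) is that rewards from one block can move all $2Kd$ estimates at once. We must show that many such moves cannot each be nearly invisible on earlier data and large on the current block. The next inequality does this.

Consider a simple graph on $n\ge2$ vertices whose edges have labels $b(e)\in\{1,\dots,M\}$. Each edge has a vector $x_e\in\mathbb R^d$ with $\|x_e\|\le1$, and each vertex has a matrix $W_j\in\mathbb R^{M\times d}$. For $e=ij$, in either orientation, put $\delta_e=(W_i-W_j)x_e\in\mathbb R^M$ and
$$
\epsilon_e=|\delta_e(b(e))|,\qquad \zeta_e^2=\sum_{b>b(e)}\delta_e(b)^2,\qquad Z=\sum_e\zeta_e^2,\qquad \Omega=\sum_j\|W_j\|_F^2.
$$

**Proposition 1 (Delayed potential inequality).** *If each vertex meets at most $L$ edges of each label, then*
$$
\sum_e\epsilon_e\le C\,\Psi(n,d)\ln^5(nd)\,\bigl(L\sqrt{n\Omega}+n\sqrt Z\bigr).
$$

In the application, row $b$ of $W_j$ is, up to sign, the change in the estimate of effect $j$ caused by block $b$.

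## 5 The Hard Instance

We prove Theorem 1(b). The instance hides many independent signs in $d$ coordinates per user and per time. Each sign decides the best action in one block and affects no other reward.

### 5.1 Parameters

Taking $s_0$ large makes both $s$ and $d$ large. Let $Q\ge8$ be the power of two in $(s/16,s/8]$, and set
$$
r=\Bigl\lfloor\frac{\ln d}{6\ln Q}\Bigr\rfloor,\quad w=Q(r+1)-1,\quad h=Q^4w,\quad m=\binom h{Q-1},\quad H=\binom hw .
$$
Since $Q\le\ln d/(8\ln\ln d)$, we have $r\ge1$, and hence $r\ge\ln d/(12\ln Q)$. Also $Qr\le w\le2Qr$. It follows that
$$
\sum_{j\le r}\binom hj\le(2eQ^5)^r\le Q^{6r}\le d,\qquad H\ge Q^{4w},\qquad Q^w\ge d^{Q/12}\ge d^{s/192}.\tag{4}
$$
Next, $h\le2Q^5r\le(\ln d)^6$, so $m\le(\ln d)^{6Q-6}\le d^{3/4}$. Therefore $\Lambda:=\ln(8d\,2^m)\le d$, and
$$
\ln\bigl(2(2m)^m\bigr)\le2m\ln d\le(\ln d)^{s}\le\ln M .
$$
We can thus fix a multiple $n$ of $(2m)^m$ with $M/4\le n\le M/2$.

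### 5.2 Real Matching Vectors

Let $S,T$ range over the $H$ subsets of $\{1,\dots,h\}$ of size $w$.

**Lemma 1.** *There are distinct $v_S\in\{0,1\}^m$ and vectors $u_S,y_S\in\mathbb R^d$ with $\|u_S\|\le2^{w/2}$ and $\|y_S\|\le2^{r+w/2}$, such that*
$$
\bigl(1-(-1)^{v_S\cdot v_T}\bigr)\,y_S^\top u_T=2\cdot\mathbf 1[S=T].\tag{5}
$$

*Proof.* Let $v_S$ indicate the subsets of $S$ of size $Q-1$. These vectors are distinct, and $v_S\cdot v_T=\binom{|S\cap T|}{Q-1}$. By Lucas' theorem, this is odd exactly when $|S\cap T|\equiv-1\pmod Q$.

The degree-$r$ polynomial
$$
P(j)=\binom{(j+1)/Q-1}{r}
$$
vanishes at $Q-1,2Q-1,\dots,rQ-1$ and equals 1 at $w$. Write $P(j)=\sum_{l\le r}c_l\binom jl$.

For $y\in[a,a+1]$ with $a\in\{-1,\dots,r-1\}$, we have $|\binom yr|\le(a+1)!\,(r-1-a)!/r!\le1$. Hence $|P(j)|\le1$ for $0\le j\le r$. Each $c_l$ is an $l$-th finite difference of these values, so $|c_l|\le2^r$.

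Index coordinates by the sets $J$ of size at most $r$, which fit in $\mathbb R^d$ by (4). Put $u_S(J)=\mathbf 1[J\subseteq S]$ and $y_S(J)=c_{|J|}\mathbf 1[J\subseteq S]$. The norm bounds follow. Since $y_S^\top u_T=P(|S\cap T|)$, so does (5). ∎

### 5.3 Embedding in the Recruitment Schedule

For $0\le a<n$, let $\operatorname{dig}(a)$ be the vector of its lowest $m$ digits in base $2m$. Given signs $z_T\in\{\pm1\}$, define
$$
\chi_T(a)=(-1)^{v_T\cdot\operatorname{dig}(a)},\qquad F(a)=\sum_Tz_T\,\chi_T(a)\,u_T .
$$
Let $k_S<(2m)^m$ be the integer whose digit vector is $v_S$. Call $a$ *good* if no entry of $\operatorname{dig}(a)$ equals $2m-1$. At least $n/2$ values of $a$ are good.

For good $a$, adding $k_S$ causes no carry. Thus $a+k_S<n$ and $\chi_T(a+k_S)=\chi_T(a)(-1)^{v_S\cdot v_T}$. By (5),
$$
\chi_S(a)\,y_S^\top\bigl(F(a)-F(a+k_S)\bigr)=2z_S.\tag{6}
$$

Let $\tau=B/(2\sqrt{2\Lambda H2^w})$. For $0\le a<n$ and $1\le l\le L$, set
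$$
\alpha_{aL+l}=-\tau F(a),\qquad \beta_{(n-1-a)L+l}=\tau F(a).
$$
All other effects, the baselines and the noise are zero. For every $S$, every good $a$, and all $l,l'\ge1$ with $l+l'-1\le L$, call the decision
$$
(i,t)=\bigl((a+k_S)L+l,\ (n-1-a)L+l'\bigr)
$$
*active for $S$*, and give it the feature $2^{-r-w/2}\chi_S(a)y_S$. All other features are zero. The features have norm at most 1 and do not depend on $z$.

A decision active for $S$ lies in block $n+k_S\le M$, so different sets use different blocks. By (6), its differential reward is $\rho z_S$, where
$$
\rho=\frac{B}{2^{r+w}\sqrt{2\Lambda H}}.
$$

### 5.4 Proof of Theorem 1(b)

Draw the signs independently and uniformly. Rewards before block $n+k_S$ do not depend on $z_S$, so treatment probabilities in that block are independent of $z_S$. Each active decision therefore has regret in $[0,(1-2\pi_0)\rho]$, with mean $(1-2\pi_0)\rho/2$.

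Let $R_{\max}$ be $(1-2\pi_0)\rho$ times the total stage weight of the active decisions. Then $0\le\mathbf{Regret}_K\le R_{\max}$, with mean $R_{\max}/2$. There are at least $H(n/2)(L^2/2)$ active decisions, each of weight at least $1/(ML)$. Hence $R_{\max}\ge\rho HL/32$.

It remains to enforce Assumption 2. The vector $F(a)$ depends on $a$ only through $m$ parities. Its coordinate $J$ is a sum of $H_J$ independent signs, where $H_J$ counts the sets $T\supseteq J$, and $\sum_JH_J\le H2^w$. By Hoeffding's inequality and a union bound, with probability at least $1-2d\,2^me^{-\Lambda}=3/4$ we have $F(a)_J^2\le2\Lambda H_J$ for all $a$ and $J$. On this event $\|\tau F(a)\|\le B/2$ for every $a$, so Assumption 2 holds.

The complementary event contributes at most $R_{\max}/4$ to the mean. Some admissible $z$ therefore has expected regret at least
$$
\frac{R_{\max}}4\ge\frac{BL\sqrt H}{128\cdot2^{r+w}\sqrt{2\Lambda}}\ge\frac{BL\,Q^{2w}}{200\cdot4^w\sqrt d}\ge\frac{BL\,d^{s/192}}{200\sqrt d}\ge BL\,d^{s/200}.
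$$
Here we used (4), $r\le w$, $\Lambda\le d$ and $s\ge s_0$. ∎

**Remark 2 (Network cohesion).** The effects are constant on consecutive groups of $L$ users and of $L$ times. Any network whose edges stay inside these groups has zero Laplacian penalty at the true parameter. The lower bound holds even if the policy is given such networks.

## 6 Discussion and Future Work

With a binary action, clipping and fixed $d$, the $\sqrt K$ rate cannot be improved under constant noise, but $\sqrt K$ refits are enough to attain it up to logarithms. A better baseline model reduces the term $v\sqrt K$. It cannot remove the cost of waiting, whose worst-case dependence on $d$ is superpolynomial.

Several questions remain. First, the coefficient of $BL$ is not determined. For $d\approx\ln K$ and $L\le\sqrt K$, our bounds place it between $\exp((\ln\ln K)^{2-o(1)})$ and $\exp((\ln K)^{1/2+o(1)})$. Second, Theorem 1(b) is asymptotic and uses designed features, so it makes no prediction for studies of ordinary size. Third, we have not determined the unclipped minimax rate for $L<K^{2/3}$. Fourth, Theorem 2 concerns Algorithm 1, and we do not prove it for DML-TS-NNR, for several treatments, or for features that react to past actions.

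# Appendices

## A Proof of Theorem 1(a)

Let every feature be the first basis vector, and let the baselines and time effects be zero.

If all user effects equal $B$ or all equal $-B$ in that coordinate, with equal probability, each stage of the first block costs $(1-2\pi_0)B/2\ge B/4$ in expectation. This gives $BL/4$.

For $\sigma>0$, give the users independent effects $\pm\rho$ with $\rho=\min\{B,\sigma/(2\sqrt K)\}$, and use $N(0,\sigma^2)$ noise. Flipping one user's sign changes the means of at most $K$ rewards, each by $2\rho$. The Kullback–Leibler divergence between the two laws of the interaction is at most $2K\rho^2/\sigma^2\le1/2$, so their total variation distance is at most $1/2$. Each of this user's decisions then has expected regret at least $(1-2\pi_0)\rho/4\ge\rho/8$. The stage weights sum to $K$, which gives $K\rho/8$. ∎

## B Regret Bound

### B.1 Preliminaries

Identify a finite family of vectors with the matrix $Y$ that has them as columns, and write
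$$
\ell_\lambda(Y)=\ln\det(I+\lambda YY^\top)=\ln\det(I+\lambda Y^\top Y).
$$
We use four standard facts.

- **(L1)** $\ell_\lambda$ is subadditive under unions of families, and $\ell_\lambda(Y)\le\lambda\|Y\|_F^2$.
- **(L2)** $\ell_\lambda(Y+Y')\le\ell_{2\lambda}(Y)+2\lambda\|Y'\|_F^2$. This follows from (L1) and $(y+y')(y+y')^\top\preceq2yy^\top+2y'y'^\top$.
- **(L3)** $\ell_\lambda$ does not increase if one contraction is applied to all vectors, or if individual vectors are multiplied by scalars in $[-1,1]$.
- **(L4)** If $Y$ has rank at most $N$, then $\ell_\lambda(Y)\le N\ln(1+\lambda\|Y\|_F^2)$.

**Lemma 2.** *Let $\Pi_0\succeq\dots\succeq\Pi_M$ be orthogonal projections, and let the matrices $C_b$ have operator norm at most 1. For any matrix $F$ of compatible size,*
$$
\sum_{b=1}^M\bigl[\ell_\lambda(\Pi_{b-1}FC_b)-\ell_\lambda(\Pi_bFC_b)\bigr]\le\ell_\lambda(F).
$$

*Proof.* Put $G_b=I+\lambda F^\top\Pi_bF$ and $H=\sqrt\lambda(\Pi_{b-1}-\Pi_b)F$, so that $G_{b-1}=G_b+H^\top H$. Let $X=I+C_b^\top(G_b-I)C_b$.

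Since $X\succeq C_b^\top G_bC_b$, the matrix $G_b^{1/2}C_bX^{-1/2}$ is a contraction. Hence $C_bX^{-1}C_b^\top\preceq G_b^{-1}$. The $b$-th summand is
$$
\ln\det(I+HC_bX^{-1}C_b^\top H^\top)\le\ln\det(I+HG_b^{-1}H^\top)=\ln\det G_{b-1}-\ln\det G_b.
$$
These bounds telescope to at most $\ln\det G_0\le\ell_\lambda(F)$. ∎

### B.2 Proof of Proposition 1

Let $P_b$ set the first $b$ coordinates of $\mathbb R^M$ to zero. We first treat matchings at a single scale, keeping the notation of Proposition 1.

**Lemma 3.** *Let $n\ge2$ and $D_*\ge1$ be integers, and let $0<\eta\le\min\{1/2,\,n^{-1/D_*}\}$. Consider a simple graph with $\nu\le n$ vertices and edge set $E$, in which each label forms a matching. Suppose that $\|W_j\|_{\rm op}\le n$ for all $j$. Suppose also that every edge $e$ has $\epsilon_e\ge\eta$, and $\|P_{b(e)-1}W_jx_e\|\le1$ at both endpoints $j$. Then*
$$
\eta|E|\le C\binom{d+D_*}{d}\ln^3(nd)\ \nu\sqrt{1+Z}.
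$$

The idea is that an edge identity between $r$-th tensor powers yields information about $(r-1)$-th powers. At each degree, random sampling shrinks a log-determinant by a factor of order $\eta$ and discards few edges. At degree zero, the log-determinant counts the remaining edges.

*Proof.* **Step 1: notation.** If $\eta\nu<\sqrt{1+Z}$, the claim follows from $|E|\le\nu^2$. Otherwise choose the integer $D\ge1$ with
$$
\eta^{-D}\le\frac{\nu}{\sqrt{1+Z}}<\eta^{-D-1}.\tag{7}
$$
Then $\eta^{-D}\le n$, so $D\le\min\{D_*,\log_2n\}$. Set
$$
N=\binom{d+D}d,\qquad p=\frac\eta8,\qquad \lambda_r=\frac1\nu\Bigl(\frac8{\eta^2}\Bigr)^r,\qquad \mu=\frac1{Nn^{2D+6}},\qquad \kappa=N\log_2\Bigl(1+\frac n\mu\Bigr).
$$
For $r\le D$ we have $\lambda_r\le n^5$, and the space $\operatorname{Sym}^r(\mathbb R^d)$ of symmetric tensors has dimension at most $N$. Since $N\le(d+1)^D$, we also have $\kappa\le CN\ln^2(nd)$.

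A *half-edge* is a pair $h=(e,j)$ with $j\in e$. It has the label of $e$, and $\bar h$ denotes the other half of $e$. Put
$$
u_h=W_jx_e,\qquad q_h=P_{b(e)}u_h .
$$
Then $\|q_h\|\le1$ and $\|q_h-q_{\bar h}\|=\zeta_e$. Consequently
$$
\|q_h^{\otimes r}-q_{\bar h}^{\otimes r}\|\le D\zeta_e\qquad(0\le r\le D).\tag{8}
$$
For $E'\subseteq E$, define
$$
S_r(E')=\sum_b\ell_{\lambda_r}\bigl(q_h^{\otimes r}:\ h\text{ a half-edge of }E'\text{ with label }b\bigr).
$$

**Step 2: lowering the degree.** Fix $1\le r\le D$ and $E'\subseteq E$, and write $\Pi_b=P_b^{\otimes r}$. Suppose the half-edges of $E'$ are partitioned into groups, with no two members of a group at the same vertex. Suppose also that each $h=(e,j)$ has a vector $f_h$ with $\Pi_{b(e)}f_h=q_h^{\otimes r}$. Let $T$ be the sum over groups of $\ell_{\lambda_r}(f_h:h\text{ in the group})$.

We claim that there is a random $E''\subseteq E'$ with
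$$
\mathbb E|E'\setminus E''|\le\frac{\nu\kappa}p,\qquad \mathbb E\,S_{r-1}(E'')\le pT+1+\lambda_rD^2Z.\tag{9}
$$

*Choosing $E''$.* Sample each group independently with probability $p$. Regard $X_e=x_e^{\otimes r}$ as a vector in $\operatorname{Sym}^r(\mathbb R^d)$. For $h=(e,j)$, let
$$
U_h=\mu I+\sum X_{e'}X_{e'}^\top,
$$
where the sum is over sampled half-edges $(e',j)$ with $b(e')<b(e)$. Call $h$ *bad* if $X_e^\top U_h^{-1}X_e>1$. Let $E''$ consist of the edges of $E'$ with no bad half-edge.

The half-edges at one vertex have distinct labels. Adding the sampled ones in order of label, each bad one at least doubles the determinant. The total increase is by a factor of at most $(1+n/\mu)^N$, so at most $\kappa$ half-edges at a vertex are both sampled and bad. Whether $h$ is bad depends only on other groups, and so is independent of whether $h$ is sampled. This proves the first bound in (9).

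*Representing the remaining edges.* Let $(B_l)$ be an orthonormal basis of $\operatorname{Sym}^r(\mathbb R^d)$. Let the columns of $F$ be the sampled vectors $f_h$ together with all vectors $\sqrt\mu\,W_j^{\otimes r}B_l$. Each column belongs to one vertex. By (L1),
$$
\mathbb E\,\ell_{\lambda_r}(F)\le pT+\lambda_r\mu\nu Nn^{2r}\le pT+1.\tag{10}
$$

Let $h=(e,j)$ be a half-edge of $E''$ with label $b$. Write $U_h=\Xi\Xi^\top$, where the columns of $\Xi$ are the $\sqrt\mu B_l$ and the $X_{e'}$ in its definition. The vector $c=\Xi^\top U_h^{-1}X_e$ satisfies $\Xi c=X_e$ and $\|c\|\le1$.

Apply $(P_{b-1}W_j)^{\otimes r}$ to $\Xi c=X_e$. A half-edge $h'$ with label less than $b$ has $\Pi_{b-1}f_{h'}=(P_{b-1}u_{h'})^{\otimes r}$. We therefore obtain
$$
(P_{b-1}u_h)^{\otimes r}=\Pi_{b-1}Fc_h,
$$
where $\|c_h\|\le1$ and $c_h$ is supported on the columns of vertex $j$.

Label $b$ is a matching, so its vectors $c_h$ have disjoint supports. The matrix $C_b$ with columns $(c_h-c_{\bar h})/2$ thus has operator norm at most 1. The columns of $\Pi_{b-1}FC_b$ are $y_h/2$, where
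$$
y_h=(P_{b-1}u_h)^{\otimes r}-(P_{b-1}u_{\bar h})^{\otimes r}.
$$
Let $\mathcal Y_b$ be the family of these $y_h$. By (8), $\|\Pi_by_h\|\le D\zeta_e$. Lemma 2 and (L1) now give
$$
\sum_b\ell_{\lambda_r/4}(\mathcal Y_b)\le\ell_{\lambda_r}(F)+\tfrac12\lambda_rD^2Z.\tag{11}
$$

*Extracting the lower power.* Apply to $y_h$ the contraction that reads coordinate $b$ of the first tensor factor and applies $P_b$ to the other factors. The result is
$$
u_h(b)\,q_h^{\otimes(r-1)}-u_{\bar h}(b)\,q_{\bar h}^{\otimes(r-1)}
=\pm\epsilon_e\,q_h^{\otimes(r-1)}+u_{\bar h}(b)\bigl(q_h^{\otimes(r-1)}-q_{\bar h}^{\otimes(r-1)}\bigr).
$$
The last term has norm at most $D\zeta_e$, since $|u_{\bar h}(b)|\le1$. Because $\epsilon_e\ge\eta$ and $\lambda_{r-1}=\eta^2\lambda_r/8$, facts (L2) and (L3) yield
$$
S_{r-1}(E'')\le\sum_b\ell_{\lambda_r/4}(\mathcal Y_b)+\tfrac12\lambda_rD^2Z .
$$
Together with (10) and (11), this proves (9).

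**Step 3: the top degree.** Apply Step 2 with $r=D$ and $E'=E$. Group the half-edges $h$ by the vertex of $\bar h$, which is allowed because the graph is simple. Take
$$
f_h=u_{\bar h}^{\otimes D}+\bigl(q_h^{\otimes D}-q_{\bar h}^{\otimes D}\bigr).
$$
Then $\Pi_{b(e)}f_h=q_h^{\otimes D}$. In the group of vertex $j$, the first summands lie in $W_j^{\otimes D}\operatorname{Sym}^D(\mathbb R^d)$, and their squared norms sum to at most $n^{2D+1}$. By (L2), (L4) and (8),
$$
T\le\nu\kappa+4\lambda_DD^2Z .
$$
Call the resulting edge set $E_{D-1}$.

**Step 4: iteration.** For $r=D-1,\dots,1$, apply Step 2 to $E_r$ with fresh randomness, grouping by label and taking $f_h=q_h^{\otimes r}$. Here $T=S_r(E_r)$. Call the result $E_{r-1}$. Unrolling (9) gives
$$
\mathbb E\,S_0(E_0)\le p^D\bigl(\nu\kappa+4\lambda_DD^2Z\bigr)+\sum_{r=1}^Dp^{r-1}\bigl(1+\lambda_rD^2Z\bigr).
$$
If $E_0$ has $m_b$ edges of label $b$, then $2m_b\le\nu$, and so
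$$
S_0(E_0)=\sum_b\ln(1+2m_b/\nu)\ge|E_0|/\nu .
$$
Since $p^r\lambda_r=\eta^{-r}/\nu$, we obtain
$$
\eta\,\mathbb E|E_0|\le\kappa\eta^{D+1}\nu^2+\nu+12D^3\eta^{-D}Z .
$$
By (9), also $\eta\,\mathbb E|E\setminus E_0|\le8D\kappa\nu$. Adding the two bounds and using (7),
$$
\eta|E|\le(9D\kappa+13D^3)\,\nu\sqrt{1+Z}.
$$
The bounds on $D$ and $\kappa$ from Step 1 complete the proof. ∎

**Proof of Proposition 1.** We may assume $L\le n$. The case $\Omega=0$ is trivial, so by homogeneity we may also assume $\Omega=n$. We must bound $\sum_e\epsilon_e$ by $C\Psi(n,d)\ln^5(nd)\,(Ln+n\sqrt Z)$.

*Edges set aside.* The bound on the number of edges per vertex and label gives
$$
\sum_e\epsilon_e^2\le2L\Omega.\tag{12}
$$
Edges with $\epsilon_e\ge1/2$ therefore contribute at most $4Ln$. Edges with $\epsilon_e<1/2\le\zeta_e$ contribute at most $\sum_e\zeta_e\le n\sqrt Z$. Edges with $\epsilon_e<1/n$ contribute at most $n$. On each remaining edge, the two endpoint norms $\|P_{b(e)-1}W_jx_e\|$ differ by less than 1.

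*Scales.* Classify the remaining edges by two powers of two. The first, $\epsilon$, satisfies $\epsilon\le\epsilon_e<2\epsilon$. The second, $a$, is the least power of two that is at least 4 and bounds both endpoint norms. There are at most $C\ln^2n$ classes.

If $a>4$, both endpoints have $\|W_j\|_F>a/2-1\ge a/4$. A class therefore touches at most $16n/a^2$ vertices, and this also holds for $a=4$.

*Reduction to matchings.* Fix a class $\mathcal C$. Keep each vertex it touches independently with probability $1/L$, and let $\nu$ be the number kept. Retain an edge of $\mathcal C$ if both endpoints are kept and no other vertex joined to them by an edge of $\mathcal C$ with the same label is kept. There are at most $2(L-1)$ such vertices, so each edge is retained with probability at least $e^{-2}L^{-2}$.

In the retained edge set $E^\circ$, each label forms a matching. Let $Z^\circ=\sum_{e\in E^\circ}\zeta_e^2$, and let $D_*$ attain the minimum in $\Psi(n,d)$. Apply Lemma 3 to the matrices $W_j/a$ with $\eta=\epsilon\,n^{-1/D_*}/a$. This gives
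$$
\epsilon|E^\circ|\le C\Psi(n,d)\ln^3(nd)\ \nu\bigl(a+\sqrt{Z^\circ}\bigr).
$$
We have $a\,\mathbb E\nu\le4n/L$, $\mathbb E\nu^2\le2n^2/L^2$ and $\mathbb EZ^\circ\le Z/L^2$. Taking expectations and applying Cauchy–Schwarz,
$$
\epsilon|\mathcal C|\le C\Psi(n,d)\ln^3(nd)\,\bigl(Ln+n\sqrt Z\bigr).
$$
Summing over the classes proves the proposition. ∎

### B.3 Proof of Theorem 2

The regret of decision $e$ is zero unless Algorithm 1 mistakes the sign of $\Delta_e$. It is therefore at most $|\phi_e^\top\hat\Theta_{b(e)}-\Delta_e|$. Let $\mathcal R(k)$ be the expected sum of these errors over the first $k$ stages.

Fix $k\le K$ and truncate the study there. This leaves $k$ users, $k$ times and $M=\lceil k/L\rceil$ blocks, and it does not change the predictions. Shift the effects so that $\beta_1=0$. Assumption 2 then gives $\|\alpha_i\|\le B$ and $\|\beta_t\|\le2B$, so $\|\Theta\|^2\le5B^2k$. Define
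$$
w_b=\hat\Theta_{b+1}-\hat\Theta_b,\qquad \xi_e=Y_e-\Delta_e,\qquad \rho_e=\phi_e^\top\hat\Theta_{b(e)+1}-\Delta_e .
$$
The error at $e$ is at most $|\rho_e|+|\phi_e^\top w_{b(e)}|$.

**Bounding the squared terms.** Let $\mathcal L_b$ be the ridge objective minimized by $\hat\Theta_b$. It is quadratic, so
$$
\mathcal L_{b+1}(\hat\Theta_{b+1})=\mathcal L_b(\hat\Theta_b)+\|w_b\|_{V_b}^2+\sum_{b(e)=b}(\xi_e-\rho_e)^2 .
$$
Sum over $b$ and use $\mathcal L_{M+1}(\hat\Theta_{M+1})\le\mathcal L_{M+1}(\Theta)$. This gives
$$
\sum_b\|w_b\|_{V_b}^2+\sum_e\rho_e^2\le\gamma\|\Theta\|^2+2\sum_e\xi_e\rho_e .
$$
The $\xi_e$ are martingale differences, and $\rho_e$ is affine in them with deterministic coefficients. Hence $\mathbb E\,\xi_e\rho_e\le v^2\phi_e^\top V_{b(e)+1}^{-1}\phi_e$. Moreover,
$$
\sum_e\phi_e^\top V_{b(e)+1}^{-1}\phi_e=\sum_b\operatorname{tr}(I-V_{b+1}^{-1}V_b)\le\ln\frac{\det V_{M+1}}{\det V_1}\le2kd\ln(1+k/\gamma).
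$$
Since $\gamma=v^2/B^2\ge K^{-2}$, we conclude that
$$
\mathbb E\Bigl[\sum_b\|w_b\|_{V_b}^2+\sum_e\rho_e^2\Bigr]\le\mathcal E:=Cv^2kd\ln(2K).\tag{13}
$$
In particular, $\mathbb E\sum_e|\rho_e|\le k\sqrt{\mathcal E}$.

**Bounding the cost of waiting.** Form the bipartite graph with $n=2k$ vertices, one for each user and time. Its edges are the decisions, labeled by block. Each vertex meets at most $L$ edges of each label.

Let row $b$ of $W_j$ be the part of $w_b$ belonging to effect $j$, negated when $j$ is a time. Then $\delta_e(b)=\phi_e^\top w_b$ and
$$
\gamma\Omega+Z=\sum_b\|w_b\|_{V_b}^2 .
$$
By (13), $\mathbb E\Omega\le\mathcal E/\gamma$ and $\mathbb EZ\le\mathcal E$. Proposition 1 holds for every realization, and $\Psi$ is nondecreasing in $n$. Jensen's inequality therefore gives
$$
\mathcal R(k)\le C\,\Psi(2K,d)\ln^5(2Kd)\sqrt{d\ln(2K)}\ \bigl(BLk+vk^{3/2}\bigr).\tag{14}
$$
Using (12) and Cauchy–Schwarz in place of Proposition 1 gives
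$$
\mathcal R(k)\le C\sqrt{d\ln(2K)}\,\bigl(B\sqrt L+v\bigr)k^{3/2}.\tag{15}
$$

**Overall bound.** By summation by parts,
$$
\mathbb E\,\mathbf{Regret}_K\le\frac{\mathcal R(K)}K+\sum_{k<K}\frac{\mathcal R(k)}{k(k+1)} .
$$
Substituting (14) gives (2), and substituting (15) gives (3). ∎
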